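# Exact rates for wavelet nets and radial basis function nets in hazard estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known convergence rates for net estimators of a conditional log-hazard function deteriorate with the number of parameters of a single unit. We determine what the dilation parameters of wavelet nets and radial basis function nets really cost. With $d-1$ covariates and a mother function of smoothness $s<d/2$, the net maximum-likelihood estimator has mean integrated square error $O(n^{-1}(n\log n)^{d/(2d+2s)})$ for every distribution of covariates and censoring times. Radial nets with a monotone profile obey the same bound with $s=1/2$. Minimax lower bounds show that both the exponent and the logarithm are exact. Thus dilations leave the exponent unchanged, but cost a power of $\log n$ which neural nets do not pay. For $s\ge d/2$ the rate is $n^{-2/3}$ up to logarithms in every dimension.

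Keywords: sieved maximum likelihood, wavelet nets, radial basis function nets, minimax rates, entropy of convex hulls, hazard functions

## 1 Introduction

This paper determines how fast a conditional log-hazard function can be estimated from right censored data when it is a mixture of translated and dilated copies of one function. Döhler and Rüschendorf (2002) studied sieved ML-estimators in such models with $k$ covariates. They bounded the MISE (mean integrated square error) by $(\log n)^2n^{-1/2-1/a}$, where $a=4k+14$ for neural nets, $a=4k+18$ for radial basis function nets and $a=12k+14$ for wavelet nets with a Lipschitz mother function. These exponents come from the covering numbers of the family of units, and so reflect the number of its parameters. We ask whether the additional parameters make the estimation problem harder, and by how much.

The answer is that they cost exactly a power of the logarithm:

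| net | Döhler and Rüschendorf (2002) | exact rate |
|---|---|---|
| radial, $k\ge1$ | $(\log n)^2\,n^{-\frac12-\frac1{4k+18}}$ | $(\log n)^{\frac{k+1}{2k+3}}\,n^{-\frac12-\frac1{4k+6}}$ |
| Lipschitz wavelet, $k\ge2$ | $(\log n)^2\,n^{-\frac12-\frac1{12k+14}}$ | $(\log n)^{\frac{k+1}{2k+4}}\,n^{-\frac12-\frac1{2k+4}}$ |

The net ML-estimator attains these rates without any condition on the law of the covariates and the censoring time. The first rate is minimax for every profile of bounded support with a jump, the second for the least favourable Lipschitz mother function. Neural nets have the rate $n^{-1/2-1/(4k+6)}$ with no logarithm. So wavelet nets, which had the slowest bound, are the easiest of the three, and radial nets are strictly harder than neural nets.

General bounds for convex hulls in terms of the covering numbers of the units go back to Ball and Pajor (1990) and Makovoz (1996). The closest later work is Siegel and Xu (2024). For units parametrized with smoothness $s$ by a compact manifold of dimension $p$, they obtain approximation and entropy rates $m^{-1/2-s/p}$, and they prove sharpness for ridge functions. For related results see Parhi and Nowak (2023) and Mhaskar and Mao (2023). A wavelet unit on $\mathbb R^d$ has $p=2d$ parameters, which range over a noncompact set. We obtain $s/d$ in place of $s/(2d)$ for $s<d/2$, uniformly over all measures.

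The rate $n^{-2/3}$ up to logarithms is known under bounded Hardy–Krause variation; see Fang, Guntuboyina, and Sen (2021) and, for hazards, Munch, Gerds, van der Laan, and Rytgaard (2024). That condition covers mother functions with $d$ bounded derivatives. We show that $d/2$ derivatives suffice and that fewer do not.

For radial nets the exponent is the one suggested by the dual shatter function bound of Matoušek, Welzl, and Wernisch (1993), and our upper bound adapts that idea. The main point here is that the logarithm cannot be removed. The corresponding phenomenon is known for polytopes with many vertices (Carl and Pajor (1988), Gluskin (1989)) and for specially constructed set systems (Matoušek (1997)). We derive it from a fourth moment condition, which we verify for the dilates of one function by an exponential sum estimate.

Section 2 contains upper and lower entropy bounds for convex hulls, and section 3 turns them into risk bounds. Their conditions are verified for dilation families in section 4. The resulting minimax theorems are stated in section 5.

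We use the censoring model of Döhler and Rüschendorf (2002). Let $X\in[0,1]^k$, $k\ge1$, be the covariate and put $d=k+1$. The survival time $T$ and the censoring time $C\in[0,1]$ are conditionally independent given $X$. One observes $n\geq 2$ independent copies of $(X,Y,\delta)$, where $Y=T\wedge C$ and $\delta=1_{(T\le C)}$. The conditional log-hazard function $\alpha_0$ is a function of $z=(t,x)\in[0,1]^d$. The log-likelihood $L_n(\alpha)$ is the sum over the sample of

$$\ell(\alpha)=\delta\,\alpha(Y,X)-\int_0^Ye^{\alpha(t,X)}dt,$$

and $\Lambda(\alpha)=E\ell(\alpha)$.

For a Borel function $\Psi:\mathbb R^d\to[-1,1]$ the units of the net are

$$\mathcal F_0=\{z\mapsto\Psi(\gamma(z-\theta));\ \gamma,\theta\in\mathbb R^d\}.\tag{1.1}$$

As in Zhang and Benveniste (1992), the product is taken coordinatewise and the centre $\theta$ is a vector. Radial nets are the case $\Psi(z)=\varrho(|z|)$ with a nonincreasing profile $\varrho:\mathbb R_+\to[0,1]$.

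Fix $\beta>0$. The model $\mathcal Z(\beta)$ consists of all mixtures $\int\Psi(\gamma(\cdot-\theta))\,d\nu(\gamma,\theta)$ with a signed measure $\nu$ of total variation at most $\beta$. The sieve $\mathcal F(\beta,K)$ consists of the mixtures with at most $K$ atoms. A *net ML-estimator* is any measurable $\widehat\alpha_n\in\mathcal F(\beta,K)$ with $L_n(\widehat\alpha_n)\ge\sup_{\mathcal F(\beta,K)}L_n-1$. The sieves have Borel parametrizations and are therefore permissible.

We call the law of $(X,C)$ the *design* and put

$$\omega(dt,dx)=P(C\ge t\mid X=x)\,dt\,P^X(dx).$$

The design is *nondegenerate* if $\omega$ dominates a positive multiple of Lebesgue measure on some cube $Q\subset[0,1]^d$. With $f_0$ the conditional density of $T$, the loss is $\|g\|_2^2=\int g^2f_0\,d\omega$. Further,

$$\Lambda(\alpha_0)-\Lambda(\alpha)=\int G(\alpha-\alpha_0)f_0\,d\omega,\qquad G(y)=e^y-1-y;$$

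see (1.4) and (1.6) in Döhler and Rüschendorf (2002). This difference is the Kullback–Leibler divergence between the laws of one observation under $\alpha_0$ and $\alpha$.

If $|\alpha|,|\alpha_0|\le\beta$, then $\exp(-\beta-e^\beta)\le f_0\le e^\beta$. Hence, with constants depending only on $\beta$,

$$\Lambda(\alpha_0)-\Lambda(\alpha)\ \asymp\ \|\alpha-\alpha_0\|_2^2\ \asymp\ \|\alpha-\alpha_0\|^2_{L^2(\omega)}.\tag{1.2}$$

The second relation holds for unbounded $\alpha$ as well. For a fixed design the minimax risk is

$$\mathcal R_n(\Psi)=\inf_{\widetilde\alpha}\sup_{\alpha_0\in\mathcal Z(\beta)}E\|\widetilde\alpha-\alpha_0\|_2^2 .$$

In the estimates below, $c$ and $C$ denote positive constants which may change from line to line.

## 2 Entropy bounds for convex hulls

Let $\mathcal D$ be a subset of the unit ball of a Hilbert space. Write $\operatorname{aco}\mathcal D$ for the set of finite sums $\sum c_if_i$ with $f_i\in\mathcal D$ and $\sum|c_i|\le1$, and $N(\varepsilon,\cdot)$ for covering numbers. We use two conditions, with constants $A,p,r>0$ and $b\ge0$.

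**W1)** $N(\varepsilon,\mathcal D)\le A\varepsilon^{-p}$ for $0<\varepsilon\le1$.

**W2)** For each $m\ge1$ there is a subspace $V$ of dimension at most $m$ with
$$\sup_{f\in\mathcal D}\operatorname{dist}(f,V)\le w_m:=Am^{-r}(\log em)^b.$$

Condition W2 bounds the Kolmogorov widths of $\mathcal D$ and will determine the rates. The exponent $p$ will affect only constants. Put

$$\varepsilon_m=m^{-1/2-r}(\log em)^{b+1/2}.\tag{2.1}$$

We recall Maurey's sampling argument: if all elements of $\mathcal D$ have norm at most $a$, then every mixture of total variation at most one is within $a/\sqrt K$ of an average of $K$ elements of $\pm\mathcal D\cup\{0\}$. The next lemma combines standard devices. Part a) uses a rounding step in the manner of Beck and Fiala (1981). For the relation between widths and entropy in part b), compare Carl and Pajor (1988) and Li and Siegel (2024).

**Lemma 2.1** *Under W1 and W2 there is $C=C(A,p,r,b)$ such that for all $K,m\ge1$:*

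*a) Every element of the closure of $\operatorname{aco}\mathcal D$ is within $Cw_K/\sqrt K$ of an element of $\operatorname{aco}\mathcal D$ with at most $K$ terms.*

*b) $\log N(C\varepsilon_m,\operatorname{aco}\mathcal D)\le m$.*

**Proof:** a) We may assume $K\ge32$ and start from a sum $\sum_{i\le N}p_if_i$ with $f_i\in\pm\mathcal D$, $p_i>0$, $\sum p_i\le1$ and $N>K$. The set $S=\{i:p_i\le2/N\}$ has at least $N/2$ elements. Let $m=\lfloor N/16\rfloor$, let $P_V$ be the projection onto the space in W2, and put $Ux=\sum_{i\in S}x_ip_if_i$ for $x\in\mathbb R^S$.

The Hilbert–Schmidt norm of $(I-P_V)U$ is at most $2w_m/\sqrt N$. Hence there is a subspace $H\subset\mathbb R^S$ of codimension at most $2m+1$ on which

$$\sum_{i\in S} x_ip_i=0,\qquad P_VUx=0,\qquad\|Ux\|\le\frac{2w_m|x|}{\sqrt{Nm}}.$$

An extreme point $x$ of $H\cap[-1,1]^S$ has at least $|S|-2m-1\ge N/4$ coordinates equal to $\pm1$. After a change of sign, at least $N/8$ of them equal $-1$. Replace $p_i$ by $p_i(1+x_i)$ for $i\in S$. This preserves the total weight, leaves at most $7N/8$ terms, and moves the sum by at most $2w_m/\sqrt m$.

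Repeat this step until at most $K$ terms remain. Since the numbers of terms decrease geometrically, the errors add up to at most $Cw_K/\sqrt K$.

b) It suffices to find, for each $J\ge1$, a cover by $\exp(C2^J)$ balls of radius $C\varepsilon_{2^J}$. By W1 we may replace $\mathcal D$ by a $2^{-J(r+1)}$-net in $\mathcal D$ with at most $e^{CJ}$ elements.

For $0\le j\le J$ let $P_j$ project onto the sum of the spaces in W2 for $m=1,2,4,\dots,2^j$. Its rank is at most $2^{j+1}$. Put $P_{-1}=0$, $P_{J+1}=I$ and $\Delta_j=P_j-P_{j-1}$. Then $\|\Delta_jf\|\le C2^{-jr}J^b$ for $f\in\mathcal D$ and $0\le j\le J+1$.

Maurey's argument with $\lceil2^j/J\rceil$ terms covers $\Delta_j\operatorname{aco}\mathcal D$ by $\exp(C(2^j+J))$ balls of radius $C2^{-j(r+1/2)}J^{b+1/2}$. For $j\le J$ we reduce this radius by the factor $2^{-(J-j)(r+1)}$. By a volume comparison, this multiplies the number of balls by at most $\exp(C2^j(J-j+1))$.

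The resulting radii are at most $C2^{-(J-j)/2}\varepsilon_{2^J}$, so their sum is at most $C\varepsilon_{2^J}$. The logarithms of the cardinalities sum to at most $C2^J$. □

The factor $\sqrt{\log m}$ in (2.1) comes from counting the possible choices of units. The following criterion shows when it is really present.

**Theorem 2.2 (fourth moment criterion)** *Let $u,u'$ be independent copies of a random vector with values in a subset $\mathcal U$ of the unit ball of $\mathbb R^{2m}$, and put $\sigma=\langle u,u'\rangle$. Suppose that for some $A\geq 1$ and $0<\eta\le1$*

$$E|u|^2\ge\frac1A,\qquad E\sigma^2\le\frac Am,\qquad E\sigma^4\le\frac A{m^{1+\eta}}.\tag{2.2}$$

*Then for $m\ge m_0$ the set $\operatorname{aco}\mathcal U$ contains at least $e^{cm}$ points at mutual distance at least $c\sqrt{(\log m)/m}$. Here $c$ and $m_0$ depend only on $A$ and $\eta$.*

**Proof:** After multiplication by an independent random sign, $u$ is symmetric. Let $\mathcal K$ be the closure of $\operatorname{aco}\mathcal U$. Put $\lambda^2=\eta\log m$, which is at least one for large $m$, and $h=\lambda/\sqrt m$. For an independent standard normal vector $g\in\mathbb R^{2m}$ define

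$$W(u)=\exp\big(\lambda\langle g,u\rangle-\tfrac12\lambda^2|u|^2\big),\qquad Z=E_uW(u),\qquad x=E_u[W(u)\,u].$$

Then $x/Z\in\mathcal K$. Gaussian integration gives $E_g[\langle g,u\rangle W(u)]=\lambda|u|^2$ and $E_g[W(u)W(u')]=e^{\lambda^2\sigma}$. Since $\sigma$ is symmetric and $|\sigma|\le1$, it follows from (2.2) that

$$\begin{aligned}
E\langle g,x\rangle&\ge\lambda/A,\\
EZ^2&=E\cosh(\lambda^2\sigma)\le1+e^{\lambda^2}E\sigma^2\le1+A,\\
E|x|^2&=E[\sigma\sinh(\lambda^2\sigma)]\le\lambda^2E\sigma^2+e^{\lambda^2}E\sigma^4\le2Ah^2 .
\end{aligned}$$

Let $\mathcal K_h=\{y\in\mathcal K:|y|\le h\}$ and $\Gamma=\sup_{y\in\mathcal K_h}\langle g,y\rangle$. The vector $x/\max(Z,|x|/h)$ lies in $\mathcal K_h$. By the Cauchy–Schwarz inequality,

$$\lambda/A\le E[\max(Z,|x|/h)\,\Gamma]\le\sqrt{1+3A}\,(E\Gamma^2)^{1/2}.$$

Let $y_1,\dots,y_N$ be a maximal $\varepsilon h$-separated subset of $\mathcal K_h$. Then $\Gamma\le\max_i|\langle g,y_i\rangle|+\varepsilon h|g|$, so

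$$(E\Gamma^2)^{1/2}\le2h\sqrt{\log2N}+\varepsilon h\sqrt{2m}.$$

Since $\lambda=h\sqrt m$, a small enough $\varepsilon=\varepsilon(A)$ gives $\log2N\ge cm$. Finally approximate the $y_i$ by points of $\operatorname{aco}\mathcal U$. □

## 3 Error bounds for net maximum-likelihood estimators

We say that $\mathcal F_0$ is *of type $(r,b)$* if W1 and W2 hold in $L^2(\mu)$, with the same constants, for every probability measure $\mu$ on $[0,1]^d$. The associated rate is

$$v_n=n^{-\frac{1+2r}{2+2r}}(\log n)^{\frac{1+2b}{2+2r}}.\tag{3.1}$$

Note that $\varepsilon_m^2\asymp v_n$ when $m\asymp nv_n$. By Maurey's argument, $\mathcal Z(\beta)$ lies in the $L^2(\mu)$-closure of $\beta\operatorname{aco}\mathcal F_0$, so Lemma 2.1 applies to it. The lemma also applies with $\omega$ in place of $\mu$, because $\omega$ is dominated by a probability measure.

We need two results from empirical process theory. Let $F$ be a permissible class of functions bounded by one. Let $R(u)$ be the expected supremum of $n^{-1}\sum_i\pm f(Z_i)$ over $\{f\in F:Pf^2\le u\}$, where the $Z_i$ are iid with law $P$ and the signs are independent and symmetric. Put

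$$J(a)=\sup_{P'}\int_0^a\sqrt{1+\log N(\varepsilon,F,L^2(P'))}\,d\varepsilon .$$

Theorem 2.1 of van der Vaart and Wellner (2011), applied to the randomly signed class, gives

$$R(a^2)\le C\,\frac{J(a)}{\sqrt n}\Big(1+\frac{J(a)}{a^2\sqrt n}\Big),\qquad0<a\le1.\tag{3.2}$$

Suppose further that $Pf^2\le BPf$ on $F$ and that $BR(u)\le\sqrt{u^*u}$ for all $u\ge u^*$. Then by Theorem 3.3 of Bartlett, Bousquet, and Mendelson (2005), with probability at least $1-e^{-y}$,

$$Pf\le2P_nf+C(B)\,(u^*+y/n)\quad\text{for all }f\in F.\tag{3.3}$$

**Theorem 3.1 (upper bound)** *Let $\mathcal F_0$ be of type $(r,b)$ and $K\ge nv_n$. Then for every design and every $\alpha_0\in\mathcal Z(\beta)$ the net ML-estimator satisfies*

$$E\|\widehat\alpha_n-\alpha_0\|_2^2+E|\Lambda(\widehat\alpha_n)-\Lambda(\alpha_0)|\le Cv_n,\tag{3.4}$$

*where $C$ depends only on $\beta,A,p,r,b$.*

**Proof:** We may assume $v_n\le1$. Let $F$ consist of the functions $f_\alpha=(\ell(\alpha_0)-\ell(\alpha))/(2\beta+e^\beta)$ with $\alpha\in\mathcal F(\beta,K)$. They are bounded by one. For $|\alpha|,|\alpha'|\le\beta$ we have

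$$(\ell(\alpha)-\ell(\alpha'))^2\le2\delta\,(\alpha-\alpha')^2(Y,X)+2e^{2\beta}\int_0^Y(\alpha-\alpha')^2(t,X)\,dt.\tag{3.5}$$

Taking expectations with $\alpha'=\alpha_0$ and using (1.2) gives $Pf_\alpha^2\le BPf_\alpha$ with $B=B(\beta)$.

Let $P'$ be any law of $(X,Y,\delta)$. Let $\mu$ be the average of the laws of $(Y,X)$ and $(U,X)$ under $P'$, where $U$ is independent and uniform on $[0,1]$. By (3.5), $\|f_\alpha-f_{\alpha'}\|_{L^2(P')}\le C\|\alpha-\alpha'\|_{L^2(\mu)}$. Lemma 2.1 b) therefore yields

$$\log N(\varepsilon,F,L^2(P'))\le C\Big(\varepsilon^{-2}\log^{1+2b}\frac e\varepsilon\Big)^{\frac1{1+2r}}.$$

Since $r>0$, the entropy integral converges. For $v_n\le a^2\le1$ it satisfies

$$J(a)\le Ca\big(v_n^{-1}\log^{1+2b}n\big)^{\frac1{2+4r}}=Ca\sqrt{nv_n}.$$

By (3.2), $R(u)\le C\sqrt{v_nu}$ for all $u\ge v_n$. Thus (3.3) holds with $u^*=Cv_n$.

For any fixed $\alpha\in\mathcal F(\beta,K)$ we have $P_nf_{\widehat\alpha_n}\le P_nf_\alpha+1/n$. Integration of (3.3) gives

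$$EPf_{\widehat\alpha_n}\le2Pf_\alpha+Cv_n.$$

By Lemma 2.1 a) with $\lceil nv_n\rceil\le K$ terms and by (1.2), we can choose $\alpha$ with $Pf_\alpha\le Cv_n$. Another application of (1.2) proves (3.4). □

The converse passes from a global to a local packing, as in Yang and Barron (1999).

**Theorem 3.2 (lower bound)** *Let $\mathcal F_0$ be of type $(r,0)$ and $c_1>0$. There are $B,c>0$, depending only on $c_1,\beta,A,p,r$, with the following property. If $m\ge Bnv_n$ and $\operatorname{aco}\mathcal F_0$ contains at least $e^{c_1m}$ functions at mutual $L^2(\omega)$-distance at least $c_1\varepsilon_m$, then $\mathcal R_n(\Psi)\ge c\,\varepsilon_m^2$.*

**Proof:** By Lemma 2.1 b), $\operatorname{aco}\mathcal F_0$ is covered by at most $e^{c_1m/2}$ balls of radius $C\varepsilon_m$ in $L^2(\omega)$. One of these balls contains at least $e^{c_1m/2}$ of the given functions. Multiply these functions by $\beta$ and use them as hypotheses.

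By (1.2), the Kullback–Leibler divergences between the laws of the samples are at most $Cn\varepsilon_m^2$. For $m\ge Bnv_n=B(n\log n)^{1/(2+2r)}$, the ratio

$$n\varepsilon_m^2/m=nm^{-2-2r}\log em$$

tends to zero as $B\to\infty$, uniformly in $n$. For large $B$, Fano's inequality shows that every test between the hypotheses has maximal error probability at least $1/2$. The separation and (1.2) give the assertion. □

## 4 Widths and packings of dilation families

Under an arbitrary measure, units of all scales may matter at once. We handle this by passing to a class that is invariant under all monotone transformations of the coordinates.

Let $\mathcal G_M$ consist of the functions

$$g(z)=\sum_{j\in\{1,\dots,M\}^d}a_j\prod_{i=1}^d1_{I^i_{j_i}}(z_i),\qquad|a_j|\le1,$$

where for each $i$ the sets $I^i_1,\dots,I^i_M$ are arbitrary disjoint intervals, possibly empty or unbounded. The next proof uses the factorization through dyadic boxes known from discrepancy theory; see Matoušek, Nikolov, and Talwar (2020). We start the dyadic scales at length $1/M$, so that no factor $\log M$ appears.

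**Lemma 4.1** *For every probability measure $\mu$ on $\mathbb R^d$ and all integers $M,J\ge1$ there is a subspace $V\subset L^2(\mu)$ with $\dim V\le2^JM^d$ and*

$$\sup_{g\in\mathcal G_M}\operatorname{dist}(g,V)\le C(d)\,J^d\,2^{-J/2}.$$

**Proof:** By Sklar's theorem, $\mu$ is the image of a measure with uniform marginals on $(0,1)$ under the coordinatewise quantile map. Composition with this map is an isometric embedding of $L^2$-spaces and sends $\mathcal G_M$ into $\mathcal G_M$. An approximating space can be projected back. So we may assume that $\mu$ has uniform marginals.

For $0\le l\le J$ partition $[0,1)$ into half-open intervals of length $2^{-l}/M$. Let $\mathcal I$ be the collection of all these intervals. For $g\in\mathcal G_M$ let $\widetilde g(z)$ be the value of $g$ at the point obtained by rounding each $z_i$ down to the finest grid.

If $\widetilde g(z)\ne g(z)$, then some $z_i$ lies in a finest interval containing one of the at most $2M$ endpoints on axis $i$. This has probability at most $2d\,2^{-J}$. Hence $\|g-\widetilde g\|\le C2^{-J/2}$.

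The intervals defining $\widetilde g$ are unions of finest intervals. Split each into its maximal members of $\mathcal I$. Each uses at most two members at every level $l\ge1$, and there are only $M$ members at level $0$. So at most $(2J+1)M$ disjoint pieces occur on each axis. Therefore $\widetilde g=Ua$, where

$$Ua=\sum_{B\in\mathcal I^d}a_B1_B,\qquad|a|^2\le((2J+1)M)^d .$$

The operator $U:\ell^2(\mathcal I^d)\to L^2(\mu)$ does not depend on $g$. Its squared Hilbert–Schmidt norm is $\sum_B\mu(B)=(J+1)^d$. Let $V$ be spanned by its first $m=2^JM^d$ left singular vectors. Then

$$\operatorname{dist}(\widetilde g,V)^2\le\frac{(J+1)^d|a|^2}m\le(J+1)^d(2J+1)^d\,2^{-J}.\qquad\square$$

For $s>0$ put $q=\lceil s\rceil-1$. Let $\mathcal H^s$ be the class of functions on $\mathbb R^d$ which vanish outside $[-1,1]^d$, whose derivatives of orders $0,\dots,q$ are bounded by one, and whose derivatives of order $q$ are Hölder continuous with exponent $s-q$ and constant one. Up to normalization, $\mathcal H^1$ is the class of Lipschitz functions with bounded support.

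**Theorem 4.2 (wavelet units)** *Let $\Psi\in\mathcal H^s$. Then $\mathcal F_0$ is of type $(s/d,0)$ if $s<d/2$, and of type $(1/2,d+3/2)$ if $s\ge d/2$. The constants depend only on $s$ and $d$.*

**Proof:** The function $\Psi$ is Hölder continuous, and it is unchanged when its arguments are truncated at $\pm1$. Truncated affine functions of one variable form a bounded VC-subgraph class. Covering this class in each coordinate gives W1 (van der Vaart and Wellner (1996, Theorem 2.6.7)).

For W2, divide $[-1,1)^d$ into $2^{ld}$ congruent half-open cubes. On each cube let $S_l$ be the Taylor polynomial of $\Psi$ of degree $q$ at the lower corner. Put $S_l=0$ elsewhere and $S_{-1}=0$. Then $\|\Psi-S_l\|_\infty\le C2^{-ls}$.

In the local coordinates $y\in[0,1)^d$ of each cube, $S_l-S_{l-1}$ is a polynomial whose coefficients are bounded by $C2^{-ls}$. Each monomial $\prod_iy_i^{j_i}$ is a distribution function, and hence a mixture of the indicators $\prod_i1_{(y_i\ge u_i)}$ over $u\in[0,1)^d$. For a fixed monomial we use the same $u$ in all cubes. This shows that $S_l-S_{l-1}$ is $C2^{-ls}$ times a probability mixture of elements of $\mathcal G_{2^l}$. The same is true after composition with $z\mapsto\gamma(z-\theta)$, since preimages of intervals are intervals.

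Fix $L\ge1$. Let $V$ be the sum of the spaces of Lemma 4.1 with $M=2^l$ and $J=J_l$, for $0\le l\le L$. Since the distance to a subspace is convex,

$$\dim V\le\sum_{l\le L}2^{dl+J_l},\qquad\sup_{f\in\mathcal F_0}\operatorname{dist}(f,V)\le C2^{-Ls}+C\sum_{l\le L}2^{-ls}J_l^d\,2^{-J_l/2}.$$

If $s<d/2$, fix $\vartheta\in(2s,d)$ and take $J_l=\lceil\vartheta(L-l)\rceil+1$. Both sums are then bounded by a multiple of their last term. The dimension is at most $C2^{dL}$ and the error at most $C2^{-Ls}$.

If $s\ge d/2$, take $J_l=d(L-l)+1$. The dimension is at most $CL2^{dL}$ and the error at most $CL^{d+1}2^{-dL/2}$. In both cases W2 follows with the stated exponents. □

For radial units we use the packing lemma of Haussler (1995), in the form given in Matoušek (1999, Lemma 5.14). Suppose that a system of subsets of a finite set induces at most $CN^d$ subsets on any $N$ points, and let $\pi$ be a probability measure on that set. Then a subsystem whose pairwise symmetric differences have $\pi$-measure greater than $\varepsilon\le 1$ has at most $C'\varepsilon^{-d}$ members. The passage from uniform to general $\pi$ is by repetition of points and continuity.

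**Theorem 4.3 (radial units)** *Let $\Psi=\varrho(|\cdot|)$ with $\varrho:\mathbb R_+\to[0,1]$ nonincreasing. Then $\mathcal F_0$ is of type $(1/(2d),0)$, with constants depending only on $d$.*

**Proof:** The units are obtained by applying one monotone function to quadratic polynomials. They form a VC-subgraph class, which gives W1.

Each unit is the mixture of the indicators of its level sets. These belong to the VC-class $\mathcal E$ of sets defined by one weak or strict inequality of degree at most two. So it suffices to prove W2 for $\mathcal E$. By total boundedness it suffices to treat a finite subfamily $\mathcal E_0$, with constants independent of $\mathcal E_0$. We work in the finite dimensional subspace of $L^2(\mu)$ of functions that are constant on the atoms generated by $\mathcal E_0$.

Let $\pi$ be a probability measure on $\mathcal E_0$. Define the distance of two points as the $\pi$-measure of the sets which separate them. By the sign pattern bound of Warren (1968), any $N$ members of $\mathcal E$ generate at most $CN^d$ atoms. The packing lemma therefore provides at most $m$ points such that every point is within distance $Cm^{-1/d}$ of one of them.

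Replace the argument of each indicator by a nearest one of these points. The resulting functions lie in a space of dimension at most $m$, and the projection $\Pi$ onto this space satisfies

$$\sum_{S\in\mathcal E_0}\pi(S)\,\langle(I-\Pi)1_S,1_S\rangle\le Cm^{-1/d}.$$

The left side is affine in $\pi$ and in $\Pi$. By the minimax theorem there is one self-adjoint operator $\Pi$ with $0\le\Pi\le I$ and $\operatorname{tr}\Pi\le m$ such that $\langle(I-\Pi)1_S,1_S\rangle\le Cm^{-1/d}$ for all $S\in\mathcal E_0$.

Let $V$ be spanned by its eigenvectors with eigenvalue at least $1/2$. Then $\dim V\le2m$ and $I-P_V\le2(I-\Pi)$. This proves W2. □

We turn to the least favourable mother functions. Let $\chi:\mathbb R^d\to[0,1]$ be smooth and radial, equal to one for $\frac18\le|z|\le\frac12$, and supported in $\frac1{16}\le|z|\le1$. With $\lambda_l=\sqrt d\,16^l$ and $S\subset\mathbb N$ put

$$\Psi_S(z)=c_0\,\chi(z)\sum_{l\in S}\lambda_l^{-s}\big(1+\cos(\pi\lambda_l|z|^2)\big).\tag{4.1}$$

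The derivatives of order $q$ of the $l$-th term have increments at most $C\lambda_l^{q-s}\min(1,\lambda_l|z-z'|)$. Hence, for small $c_0=c_0(s,d)$, every $\Psi_{\{l\}}$ belongs to $\mathcal H^s$. If $s$ is not an integer, so does $\Psi_{\mathbb N}$.

**Theorem 4.4 (packings)** *Let $M=16^l$ and $m=M^d$. Assume one of the following:*

*a) $\Psi$ is $\Psi_{\{l\}}$ or $\Psi_{\mathbb N}$.*

*b) $s=1/2$ and $\Psi=\varrho(|\cdot|)$, where $\varrho:\mathbb R_+\to[0,1]$ is nonincreasing, has bounded support, and has a jump in $(0,\infty)$.*

*Then for $l\ge l_0$ the set $\operatorname{aco}\mathcal F_0$ contains at least $e^{cm}$ functions at mutual distance at least $c\,m^{-1/2-s/d}\sqrt{\log m}$ in $L^2([0,1]^d)$. The constants $c$ and $l_0$ depend only on $s$, $d$ and, in case b), on $\varrho$.*

**Proof:** By rescaling we assume in case b) that $\varrho$ vanishes on $(1,\infty)$. Write $e(y)=\exp(2\pi iy)$ and $\widehat\Psi(\zeta)=\int\Psi(z)e(-\zeta\cdot z)\,dz$. We use only the units

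$$f_{R,\theta}(z)=\Psi\big((z-\theta)/R\big),\qquad R\in[\tfrac18,\tfrac14],\quad\theta\in[\tfrac14,\tfrac34]^d.$$

They are supported in $[0,1]^d$ and have Fourier coefficients $R^d\widehat\Psi(R\xi)e(-\xi\cdot\theta)$. We consider the $m$ frequencies $\xi\in\Xi=\{M,\dots,2M-1\}^d$.

*Step 1: the Fourier transform.* We claim that, uniformly in $R$ and $\xi\in\Xi$,

$$\begin{aligned}
\widehat\Psi(R\xi)&=c_2M^{-s-d/2}\,|R\xi/M|^{-\eta}\,a_R(\xi),\\
a_R(\xi)&=\int\cos\big(2\pi hR^j\varphi(\xi)-\phi\big)\,\kappa(dh)+O(M^{-1/2}).
\end{aligned}\tag{4.2}$$

Here $c_2>0$, $\eta\ge0$, $\phi\in\mathbb R$ and $j\in\{1,2\}$ do not depend on $M$. Neither does the measure $\kappa$ on $(0,1]$, which has an atom and satisfies $\int h^{-1/2}\kappa(dh)\le1$. The phase satisfies $\varphi\ge cM$ and $\partial_1^2\varphi\asymp1/M$ on $[M,2M]^d$.

In case b), $\Psi$ is almost everywhere the mixture of the indicators of the balls of radius $h$ with respect to $-d\varrho(h)$. By the usual asymptotics of Bessel functions, such an indicator has Fourier transform

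$$\pi^{-1}h^{\frac{d-1}2}|\zeta|^{-\frac{d+1}2}\Big[\cos\big(2\pi h|\zeta|-\tfrac{(d+1)\pi}4\big)+O\big(\min\{1,(h|\zeta|)^{-1}\}\big)\Big].$$

Since $d\ge2$, this gives (4.2) with $\kappa(dh)=-h^{(d-1)/2}d\varrho(h)$, $\eta=(d+1)/2$, $j=1$ and $\varphi(\xi)=|\xi|$. Note that $\partial_1^2\varphi=(|\xi|^2-\xi_1^2)/|\xi|^3\asymp1/M$.

In case a), the Fourier transform of $\chi(z)e^{i\pi\lambda|z|^2}$ is

$$\lambda^{-d/2}e^{i\pi d/4}e^{-i\pi|\zeta|^2/\lambda}\int\widehat\chi(y)\,e(y\cdot\zeta/\lambda)\,e^{-i\pi|y|^2/\lambda}\,dy.$$

The integral equals $\chi(\zeta/\lambda)+O(1/\lambda)$. For $\lambda=\lambda_l$ and $\zeta=R\xi$ we have $\frac18\le|\zeta|/\lambda\le\frac12$. So the $l$-th cosine in (4.1) gives (4.2) with $\kappa$ the unit mass at one, $\eta=0$, $j=2$ and $\varphi(\xi)=|\xi|^2/(2\lambda_l)$.

For $l'\ne l$ we have $|\lambda_{l'}z\pm R\xi|\ge\max(\lambda_l,\lambda_{l'})/32$ on the support of $\chi$. Repeated integration by parts shows that the $l'$-th cosine contributes $O(\max(\lambda_l,\lambda_{l'})^{-N})$ for every $N$. The remaining multiple of $\chi$ contributes $O(M^{-N})$. This proves (4.2).

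*Step 2: the moments.* For large $M$ we have $|a_R(\xi)|\le2$. Let $R$ and $\theta$ be independent and uniform on their ranges, and put

$$u=\frac1{2\sqrt m}\big(a_R(\xi)\,e(-\xi\cdot\theta)\big)_{\xi\in\Xi}\in\mathbb C^m=\mathbb R^{2m}.$$

Then $|u|\le1$. We verify the three conditions in (2.2).

Expand the product of cosines in $a_R(\xi)^2$ and average over $R$. By the Riemann–Lebesgue lemma and dominated convergence,

$$E\,a_R(\xi)^2\to\tfrac12\sum_h\kappa(\{h\})^2>0\qquad(M\to\infty).$$

The convergence is uniform in $\xi$ because $\varphi\ge cM$. Thus $E|u|^2\ge c$.

The inner product with an independent copy is

$$\sigma=\operatorname{Re}\frac1{4m}\sum_{\xi\in\Xi}a_R(\xi)a_{R'}(\xi)\,e\big(\xi\cdot(\theta'-\theta)\big).$$

The density of $\theta'$ is at most $2^d$, so Parseval's identity gives

$$E(\sigma^2\mid R,R')\le2^d/m.\tag{4.3}$$

For the fourth moment we use van der Corput's estimate (Graham and Kolesnik (1991, Theorem 2.2)). It states that if $|F''|\asymp y$ on an interval of length $M$, then the sum of $e(F)$ over the integers of that interval is $O(My^{1/2}+y^{-1/2})$. Applied in the variable $\xi_1$, it gives

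$$\sup_\theta\Big|\frac1m\sum_{\xi\in\Xi}e\big(\tau\varphi(\xi)+\xi\cdot\theta\big)\Big|\le\frac C{\sqrt{M|\tau|}},\qquad0<|\tau|\le1.$$

The product of cosines in $a_Ra_{R'}$ produces the values $\tau=\pm hR^j\pm h'R'^j$. Hence

$$\sup_{\theta,\theta'}|\sigma|\le\frac C{\sqrt M}\Big(1+\iint|hR^j-h'R'^j|^{-1/2}\kappa(dh)\kappa(dh')\Big).$$

The variable $R^j$ has a bounded density, so the expectation of the integrand is at most $Ch^{-1/2}$. Therefore $E\sup_{\theta,\theta'}|\sigma|\le CM^{-1/2}$. Together with $|\sigma|\le1$ and (4.3) this yields

$$E\sigma^4\le E\Big[\sup_{\theta,\theta'}|\sigma|\cdot E(\sigma^2\mid R,R')\Big]\le Cm^{-1-1/(2d)}.$$

*Step 3: conclusion.* The map $Uf=(|\xi/M|^\eta\widehat f(\xi))_{\xi\in\Xi}$ has norm at most $C$ on $L^2([0,1]^d)$. By (4.2),

$$Uf_{R,\theta}=2c_2R^{d-\eta}M^{-s}u.$$

So $U(\operatorname{aco}\mathcal F_0)$ contains $cM^{-s}$ times the absolutely convex hull of the range of $u$. Apply Theorem 2.2 and take preimages of the resulting points. □

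## 5 Minimax rates for the conditional log-hazard function

We now combine the results of sections 3 and 4. The constants in the upper bounds depend only on $\beta$, $d$ and $s$. Those in the lower bounds may also depend on the design and, where it is fixed, on $\Psi$.

### 5.1 Wavelet nets

**Theorem 5.1** *a) Let $0<s<d/2$ and*

$$v_n=n^{-\frac{d+2s}{2d+2s}}(\log n)^{\frac d{2d+2s}}.\tag{5.1}$$

*For every $\Psi\in\mathcal H^s$, every design and every $K\ge nv_n$, the net ML-estimator satisfies (3.4) uniformly on $\mathcal Z(\beta)$. For every nondegenerate design,*

$$c\,v_n\le\sup_{\Psi\in\mathcal H^s}\mathcal R_n(\Psi)\le Cv_n.$$

*The supremum may be restricted to nonnegative radial functions. If $s$ is not an integer, the single function $\Psi_{\mathbb N}$ satisfies $\mathcal R_n(\Psi_{\mathbb N})\asymp v_n$.*

*b) Let $s\ge d/2$. Then the upper bound in a) holds with $v_n=n^{-2/3}(\log n)^{(2d+4)/3}$. For every nonzero $\Psi\in\mathcal H^s$ and every nondegenerate design, $\mathcal R_n(\Psi)\ge cn^{-2/3}$.*

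**Proof:** The upper bounds follow from Theorems 3.1 and 4.2.

For the lower bound in a), note that $\mathcal F_0$ is invariant under the dilation and translation which map $[0,1]^d$ onto the cube $Q$. So the packings of Theorem 4.4 a) exist in $L^2(\omega)$ as well, with a smaller constant $c_1$.

Let $B$ be as in Theorem 3.2, and choose the least $l\ge l_0$ with $m=16^{ld}\ge Bnv_n$. Then $m\asymp nv_n$. Theorem 3.2 gives $\mathcal R_n(\Psi)\ge c\varepsilon_m^2\ge cv_n$ for $\Psi=\Psi_{\{l\}}$, and also for $\Psi=\Psi_{\mathbb N}$ if $s$ is not an integer.

For the lower bound in b), cut $Q$ into $m$ congruent slabs. Let $f_i\in\mathcal F_0$ be the copy of $\Psi$ obtained by mapping $[-1,1]^d$ onto the $i$-th slab. Then $\int f_i^2d\omega\ge c/m$.

By the Varshamov–Gilbert lemma, there are $e^{cm}$ functions $\beta m^{-1}\sum_i\pm f_i$ whose squared distances in $L^2(\omega)$ lie between $cm^{-2}$ and $Cm^{-2}$. Now apply (1.2) and Fano's inequality with $m$ a large multiple of $n^{1/3}$. □

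The case $s=1$, $k\ge2$ is the second line of the table in the introduction.

### 5.2 Radial basis function nets

**Theorem 5.2** *Let $\Psi=\varrho(|\cdot|)$ with $\varrho:\mathbb R_+\to[0,1]$ nonincreasing, and put*

$$v_n=n^{-\frac{d+1}{2d+1}}(\log n)^{\frac d{2d+1}}.\tag{5.2}$$

*For every design and every $K\ge nv_n$, the net ML-estimator satisfies (3.4) uniformly on $\mathcal Z(\beta)$. If $\varrho$ has bounded support and a jump in $(0,\infty)$, then $\mathcal R_n(\Psi)\asymp v_n$ for every nondegenerate design.*

**Proof:** The upper bound follows from Theorems 3.1 and 4.3. The lower bound is obtained as in Theorem 5.1 a), using Theorem 4.4 b). □

**Remark 5.3 (the price of dilations)** If $N(\varepsilon,\mathcal F_0)\le C\varepsilon^{-p}$, then the absolutely convex hull has entropy at most $C\varepsilon^{-2p/(p+2)}$ (van der Vaart and Wellner (1996, Theorem 2.6.9)). When this holds for all measures, the proof of Theorem 3.1 with $K\ge n$ gives the rate $n^{-(p+2)/(2p+2)}$, with no logarithm.

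For neural nets with an activation of bounded variation, the units are mixtures of indicators of half-spaces. For half-spaces the packing lemma gives $p=2d$, and one obtains (5.2) without the logarithm. For $s\le1$ and a fixed dilation $\gamma$ one has $p=d/s$, and one obtains (5.1) without the logarithm.

The proof of Theorem 4.4 uses just one dilation factor, common to all coordinates. So the first dilation parameter costs the whole logarithmic factor, and the other $d-1$ cost only a constant.

**Remark 5.4 (balls and half-spaces)** Let $\mathcal B$ be the class of indicators of Euclidean balls. Lemma 2.1, Theorem 4.3 and the proof of Theorem 4.4 show that for $d\ge2$, as $\varepsilon\to0$,

$$\log N\big(\varepsilon,\operatorname{aco}\mathcal B,L^2([0,1]^d)\big)\asymp\Big(\varepsilon^{-2}\log\frac1\varepsilon\Big)^{\frac d{d+1}}.$$

For half-spaces the order is $\varepsilon^{-2d/(d+1)}$ (Siegel and Xu (2024)).

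**Remark 5.5 (choice of the sieve)** Döhler and Rüschendorf (2002) use $n^{3d/(6d+1)}$ units for Lipschitz wavelet nets and $n^{(d+3)/(2d+7)}$ units for radial nets. Both numbers exceed $nv_n$ for large $n$, so their sieves need no enlargement. If $\beta$ is unknown, one can use bounds $\beta_n\to\infty$. For a sufficiently slow sequence, this costs an arbitrarily slowly growing factor in (3.4).

## Résumé

The exponent in the convergence rate of wavelet and radial nets is governed by the linear widths of the family of units, which depend on the dimension of the argument. The dilation parameters enter only through a logarithmic factor, which no estimator can avoid. This gives exact minimax rates for radial nets with a jump and for the least favourable wavelet nets of smoothness $s<d/2$. The net ML-estimator attains them under arbitrary covariate distributions and conditionally independent censoring.

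Two limitations remain. For $s\ge d/2$, which includes Lipschitz wavelet nets with one covariate, we have found the exponent $2/3$ but not the power of the logarithm. For integer $s<d/2$, our least favourable mother function depends on $n$.
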